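# Rate-Optimal Losses for First-Order Online Support Vector Regression: The Power Pinball Loss under Noise of Arbitrary Scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many loss functions have been designed to protect online support vector regression from asymmetric noise and outliers. This study determines what such designs can achieve on worst-case streams, where the inputs and the noise law may depend on the past. We consider deterministic first-order learners, which access each of $T$ inputs through $T^{o(1)}$ kernel expansions. For every class of noise laws, their minimax mean absolute error is given by a one-dimensional variational problem, up to constants and a subpolynomial factor in the norm of the target. We find its exponent when each label is exact with probability at least $1-\rho$ and is otherwise perturbed, at an arbitrary scale, by a law from a given family. If these laws have a finite moment of a common positive order, then for all but countably many $\rho$ the minimax error is $T^{-p^*/2+o(1)}$. Here $p^*$ is the supremum of the powers $p\le1$ for which some loss $\tau r_+^p+(1-\tau)r_-^p$ has an expectation that is nondecreasing away from the target under every allowed law. Online gradient descent with such a loss, after smoothing, comes arbitrarily close to this exponent. For unimodal noise with mode zero, the exponent falls continuously from $1/2$ at $\rho=1/2$ to $0$ at $\rho=0.782\ldots$. In the same setting, the truncated pinball loss with any preset parameter schedule has no polynomial rate once $\rho>1/2$.

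**Keywords:** regression; data stream; non-convex loss function; heteroscedastic noise; minimax rate

**MSC:** 62G35; 62C20; 68Q32

## 1. Introduction

Online support vector regression (SVR) processes a data stream by adding one kernel function to its model for each sample. The loss function sets the weight of that kernel function, and so decides how noise enters the model. A large literature therefore designs losses for particular kinds of noise.

Shan et al. [1], building on the canal loss [2], proposed a truncated $\varepsilon$-insensitive pinball loss (TIPL) and an online gradient descent (OGD) algorithm for it, called TIPOSVR. Their synthetic experiments leave some labels exact and perturb the others, at rates up to 60%, with noise that may be skewed or have an input-dependent scale. Their convergence theorem concerns the regularized training loss and assumes a condition on the iterates. It does not say whether the clean target is recovered.

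Two questions underlie this line of work. The first is which loss should be used for a given kind of noise. The second is whether another loss, a better tuning rule, or an ensemble of models could improve on it. Comparing individual losses cannot settle the second question, which requires a lower bound for all of them at once.

This study answers both questions at the level of convergence exponents, for worst-case kernels and streams. The competitors are deterministic *first-order learners* (Definition 1). They include OGD with arbitrary losses and with parameters tuned from past labels and predictions. The main contributions are as follows:

1. For every class of noise laws, the minimax error of first-order learners is bounded above and below by one variational quantity, evaluated at two values of the target norm. OGD with a single loss attains the upper bound (Theorem 2).
2. Suppose that labels are exact with probability at least $1-\rho$, and that the remaining noise comes from a scale-invariant family with a finite moment of some positive order. We find the optimal exponent for all but countably many $\rho$. The two-parameter family of *power pinball losses* suffices to approach it (Theorems 1 and 3).
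3. For unimodal noise with mode zero, first-order learners can achieve a polynomial rate exactly when $\rho<0.782\ldots$. At $\rho=0.6$ the optimal rate is approximately $T^{-0.427}$, whereas the worst-case error of TIPOSVR with preset parameters is at least of order $(\log T)^{-1/2}$ (Theorems 4 and 5).

Section 2 reviews the literature, and Section 3 gives the model and the classical tools. Section 4 introduces the loss and proves its convergence and optimality. Section 5 treats unimodal noise, and Section 6 concludes.

## 2. Literature Review

### 2.1. Robust Loss Function

Huber [3] derived an optimal loss from a least favourable noise law. Optimal convex losses for regression with independent, identically distributed errors are studied in [4,5]. Compton and Schramm [6] give efficient estimators for heteroscedastic errors that are symmetric and unimodal, under distributional assumptions on the inputs. Non-convex losses are analysed for online kernel learning from independent samples in [7], and for modal regression in [8].

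The power losses used below are not new as functions. Their convex versions define M-quantiles [9]. Karmalkar and Price [10] showed that powers below one raise the fraction of adversarial errors tolerated by a global minimizer under Gaussian inputs. Our result is that the asymmetric powers suffice for the optimal exponent among all first-order learners.

### 2.2. Online Learning Algorithm

Kernel OGD and its analysis are developed in [11,12]. For arbitrary inputs and input-dependent corruption, the closest guarantees are those of Chen et al. [13], which include the online setting, and of Diakonikolas, Park and Tzamos [14]. Both require a noise rate below $1/2$, as does the gradient method of [15]. That limit is necessary when the corruption is unrestricted. Higher rates are tolerated in [16], for Gaussian inputs and noise independent of them. Statistical and computational limits under input-dependent contamination with Gaussian inputs appear in [17]. We know of no earlier result that determines how the shape of the noise changes the best online rate over all losses.

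Several ideas in our proofs are classical. Moduli of continuity and their duality with estimators appear in [18,19]. The lower bound uses a resisting oracle in the sense of [20]. The extraction of a power function from a scale-invariant cone follows the idea of the Choquet–Deny theorem [21].

## 3. Related Work

### 3.1. Online SVR

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$, and let $\mathcal H$ be its reproducing kernel Hilbert space. The target $f^*\in\mathcal H$ satisfies $\|f^*\|\le B$. With $\Pi_B$ denoting projection onto the ball of radius $B$, projected OGD is

$$f_1=0,\qquad f_{t+1}=\Pi_B\big(f_t+g_t\,\kappa(x_t,\cdot)\big),\qquad g_t=\gamma L'\big(y_t-f_t(x_t)\big). \tag{1}$$

TIPOSVR uses shrinkage in place of projection. Up to the sign convention for the residual, its loss is

$$L_{\rm TIP}(r)=\min\{\delta-\varepsilon,\ \max\{r-\varepsilon,\,-\tau r-\varepsilon,\,0\}\},$$

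which is piecewise linear with at most four kinks.

Put $u_t=f^*(x_t)-f_t(x_t)$. Recursion (1) gives $\|f_{t+1}-f^*\|^2\le\|f_t-f^*\|^2-2g_tu_t+g_t^2$, and hence

$$\sum_{t=1}^T(2g_tu_t-g_t^2)\le B^2,\qquad |u_t|\le2B. \tag{2}$$

### 3.2. Noisy Streams and First-Order Learners

A *noise class* $\mathcal N$ is a nonempty set of probability laws on $\mathbb R$. In round $t$ of an *$\mathcal N$-stream*, the environment chooses $x_t$ and $N_t\in\mathcal N$, possibly at random and with knowledge of the past. It then draws $\xi_t\sim N_t$ and sets $y_t=f^*(x_t)+\xi_t$. The learner predicts $\hat y_t$ before seeing $y_t$. Its mean absolute error is

$$\mathrm{MAE}=\frac1T\sum_{t=1}^T\mathbb E\,|\hat y_t-f^*(x_t)|.$$

**Definition 1.** A *first-order learner with $m$ evaluations* is a deterministic procedure of the following form. In round $t$ it receives $\kappa(x_t,x_t)$ and requests the values at $x_t$ of at most $m$ expansions $\sum_{s<t}\alpha_s\kappa(x_s,\cdot)$. It then predicts $\hat y_t$ and receives $y_t$. All coefficients and predictions are arbitrary measurable functions of the numbers received so far.

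Recursion (1) is of this form with $m=1$, since $\|f_t\|$ can be updated from $f_t(x_t)$ and $\kappa(x_t,x_t)$. So are its variants with changing losses, momentum, averaging, implicit steps, or removal of support vectors. Ensembles of $m$ such models need $m$ evaluations. Methods that use the full Gram matrix are not covered unless $m$ is of order $T$.

Let $\mathcal E_m(B,T)$ be the infimum, over these learners, of the supremum of the MAE over kernels, targets and $\mathcal N$-streams. The learner may know $\mathcal N$, $B$ and $T$.

Our main noise classes are the following. Let $\mathcal P$ be a nonempty family of laws that is *scale-invariant*: if it contains the law of $\zeta$, it contains that of $c\zeta$ for every $c>0$. For $0<\rho<1$, set

$$\mathcal N_\rho=\{(1-s)\delta_0+sP:\ 0\le s\le\rho,\ P\in\mathcal P\}, \tag{3}$$

where $\delta_0$ is the point mass at zero. The rate, shape and scale of the noise may thus change with every input.

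### 3.3. Classical Tools

**Proposition 1** (Fan [22]). *Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Z$ be a convex set. If $\Gamma:X\times Z\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_X\inf_Z\Gamma=\inf_Z\max_X\Gamma$.*

**Proposition 2** (Pinelis [23], Theorem 3.5). *If $D_s$ are martingale differences in a Hilbert space and $\|D_s\|\le b_s$ for constants $b_s$, then $\Pr(\|\sum D_s\|\ge z)\le2\exp(-z^2/(2\sum b_s^2))$.*

**Proposition 3** (Wiener [24]). *Let $\Delta$ be a finite signed measure on $\mathbb R$ whose Fourier transform has no real zero. If $\phi$ is bounded and continuous, and $\int\phi(s+s')\Delta(ds')=0$ for all $s$, then $\phi=0$.*

Proposition 3 follows from the usual version for integrable functions by convolving $\Delta$ with a Gaussian density.

## 4. Online SVR Based on the Power Pinball Loss Function

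### 4.1. Power Pinball Loss Function and Its Properties

For $0<p\le1$ and $0<\tau<1$, define

$$L_{p,\tau}(r)=\tau r_+^p+(1-\tau)r_-^p,\qquad r_\pm=\max\{\pm r,0\}.$$

At $p=1$ this is the pinball loss. For $p<1$ it is concave on each half-line. Since $|L_{p,\tau}(r)-L_{p,\tau}(r')|\le|r-r'|^p$, the function

$$R_N(u)=\mathbb E_{\xi\sim N}\big[L_{p,\tau}(u+\xi)-L_{p,\tau}(\xi)\big]$$

is finite and continuous for every law $N$.

**Definition 2.** The pair $(p,\tau)$ is *admissible at rate $\rho$* if, for every $N\in\mathcal N_\rho$, the function $R_N$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. The *critical power* $p^*(\rho)$ is the supremum of $p$ over admissible pairs, with value $0$ if there are none.

Admissibility takes the role that strong pseudo-convexity has in [1,2], but it is imposed on the expected loss. The function $p^*$ is nonincreasing. It therefore equals its right limit $p^*(\rho+)$ at all but countably many $\rho$.

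**Property 1.** *Let $\pi_\pm=\sup_{P\in\mathcal P}P(\pm\zeta>0)$. Some pair $(1,\tau)$ is admissible at rate $\rho$ if and only if $\rho(\pi_++\pi_-)\le1$.*

**Proof.** For $p=1$ we have $R_N'(u)=\tau-N((-\infty,-u))$ almost everywhere. Admissibility is therefore equivalent to $\rho\pi_-\le\tau\le1-\rho\pi_+$. Since $\rho<1$, this interval meets $(0,1)$ whenever it is nonempty. $\square$

For $p<1$ the derivative of the loss is unbounded. We average the loss over a window of half-width $h$, which gives the derivative

$$\psi_h(r)=\frac{L_{p,\tau}(r+h)-L_{p,\tau}(r-h)}{2h},\qquad|\psi_h|\le h^{p-1}.$$

**Property 2.** *Let $(p,\tau)$ be admissible at a rate $\rho'>\rho$, and put $c_0=(1-\rho/\rho')\,p\min\{\tau,1-\tau\}$. For all $u\in\mathbb R$ and $\xi\sim N\in\mathcal N_\rho$,*

$$u\,\mathbb E\psi_h(u+\xi)\ge c_0|u|^p-2h^p.$$

**Proof.** If $|u|<h$, the left side is at least $-h^p$, which suffices. Let $|u|\ge h$, and write $N=(1-\rho/\rho')\delta_0+(\rho/\rho')N'$ with $N'\in\mathcal N_{\rho'}$. The contribution of $N'$ is a positive multiple of $u[R_{N'}(u+h)-R_{N'}(u-h)]\ge0$. For the contribution of $\delta_0$, convexity of $z^{p-1}$ gives $u\psi_h(u)\ge p\min\{\tau,1-\tau\}|u|^p$. $\square$

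### 4.2. The Algorithm and Its Convergence

> **Algorithm 1:** Online SVR with the power pinball loss.
>
> **Input:** $p,\tau,B,T$, and a level $\sigma\ge0$ of additional noise.
>
> 1. Set $h=B/\sqrt T+\sigma$, $\gamma=Bh^{1-p}/\sqrt T$, and $f_1=0$.
> 2. For $t=1,\dots,T$, predict $f_t(x_t)$, receive $y_t$, and set
> $$f_{t+1}=\Pi_B\big(f_t+\gamma\,\psi_h(y_t-f_t(x_t))\,\kappa(x_t,\cdot)\big).$$

The convergence theorem allows every label to carry a further perturbation $d_t$.

**Theorem 1.** *Assume the hypotheses of Property 2. Let $y_t=f^*(x_t)+d_t+\xi_t$, where $d_t$ is chosen together with $x_t$ and $N_t\in\mathcal N_\rho$ before $\xi_t\sim N_t$ is drawn, and $\mathbb E|d_t|\le\sigma$. Then Algorithm 1 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E|f_t(x_t)-f^*(x_t)|^p\le\frac4{c_0}\Big(\frac B{\sqrt T}+\sigma\Big)^p.$$

*In particular, $\mathrm{MAE}\le(8B/c_0)\,T^{-p/2}$ when $\sigma=0$.*

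**Proof.** Since $|g_t|\le B/\sqrt T$, inequality (2) gives

$$\frac1T\sum_t\mathbb E[u_t\psi_h(u_t+d_t+\xi_t)]\le\frac{Bh^{p-1}}{\sqrt T}.$$

Apply Property 2 conditionally at $u=u_t+d_t$. We have $|u_t+d_t|^p\ge|u_t|^p-|d_t|^p$ and $\mathbb E|d_t|^p\le h^p$. Each summand is therefore at least $c_0\mathbb E|u_t|^p-3h^p-\sigma h^{p-1}$. The definition of $h$ gives the first claim, and $|u_t|\le2B$ gives the second. $\square$

### 4.3. The Optimal Error for an Arbitrary Noise Class

Let $\mathcal N$ be any noise class. An *$M$-coupling* is a pair $(U,\xi)$ obtained by drawing $(U,N)$ at random from $[-M,M]\times\mathcal N$ and then drawing $\xi\sim N$. We think of $U$ as the prediction error and of $Y=U+\xi$ as the observed residual. Define

$$J=\mathbb E\big(\mathbb E[U\mid Y]\big)^2=\max_{|\psi|\le M}\mathbb E\big[2U\psi(Y)-\psi(Y)^2\big],$$

$$\Omega(M,T)=\sup\big\{\mathbb E|U|:\ (U,\xi)\text{ is an $M$-coupling with }J\le M^2/T\big\}. \tag{4}$$

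Thus $\Omega$ is the largest error that can be almost uncorrelated with every function of the residual. The quantity $J$ is convex in the law of the coupling. A constant $U$ shows that $\Omega(M,T)\ge M/\sqrt T$.

**Lemma 1.** *There is a continuous $\psi$ with $|\psi|\le M$ such that, for all $|u|\le M/2$ and $\xi\sim N\in\mathcal N$,*

$$\mathbb E\big[2u\psi(u+\xi)-\psi(u+\xi)^2\big]\ge\frac{M^2}T\Big(\frac{|u|}{\Omega(M,T)}-2\Big). \tag{5}$$

**Proof.** Write $\Omega=\Omega(M,T)$. Every $M$-coupling satisfies

$$J\ge\frac{M^2}T\Big(\frac{\mathbb E|U|}\Omega-1\Big). \tag{6}$$

This is immediate if $J\le M^2/T$. Otherwise, mix the coupling, with weight $M^2/(TJ)$, with one in which $U=0$. By convexity the mixture is feasible in (4), which gives (6).

Let $X$ be the ball of radius $M$ in $L^\infty(\mathbb R)$, with the weak-* topology. Let $Z$ consist of the finite mixtures of couplings in which $U$ has a density and is independent of $\xi$. For these couplings $Y$ has a density. Hence $\mathbb E[U\psi(Y)]$ is weak-* continuous in $\psi$, and

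$$\mathbb E\psi(Y)^2=\sup_{\phi\in X}\mathbb E[2\phi(Y)\psi(Y)-\phi(Y)^2]$$

is lower semicontinuous. Proposition 1 and (6) give $\bar\psi\in X$ such that $\mathbb E[2U\bar\psi(Y)-\bar\psi(Y)^2]$ is at least the right side of (6) throughout $Z$.

Let $V$ be uniform on $[-M/(2T),M/(2T)]$ and independent of $\xi$. Put $\psi(y)=\mathbb E\bar\psi(y+V)$, and apply the last inequality to $U=u+V$. Then (5) follows from Jensen's inequality, the bound $2|V\bar\psi|\le M^2/T$, and $\mathbb E|u+V|\ge|u|$. $\square$

The next lemma converts couplings into a stream on which, with high probability, every evaluation returns zero.

**Lemma 2.** *Put $\ell=\log(12mT^2)$ and $M=B/(18\sqrt{m\ell})$. Let $(U_t,\xi_t)$, $t\le T$, be independent $M$-couplings. Let $W_t=S_t(U_t+\xi_t)$ for Borel maps $S_t$, and suppose that $\bar U_t=\mathbb E[U_t\mid W_t]$ satisfies $\sum_t\mathbb E\bar U_t^2\le M^2$.*

*Consider a first-order learner with $m$ evaluations. Suppose that it uses $y_t$ only through $S_t(y_t)$ as long as all evaluations return zero. Then there is an $\mathcal N$-stream, for the linear kernel on the unit ball of $\mathbb R^{T+1}$, on which*

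$$\mathrm{MAE}\ge\frac1T\sum_{t=1}^T\inf_{z\in\mathbb R}\mathbb E\min\{|U_t-z|,M\}-\frac M{4T}.$$

**Proof.** *Construction.* In the *blind run*, the learner receives $\kappa(x_t,x_t)=1$, the answer zero to every evaluation, and the labels $U_t+\xi_t$. Let $z_t$ be its prediction in round $t$, and let $A_t\subset\mathbb R^{t-1}$ be the span of the coefficient vectors it requests. Both are functions of $W_1,\dots,W_{t-1}$, and $\dim A_t\le m$.

Let $e_0,\dots,e_T$ be an orthonormal basis, and take $f^*=Be_0$. Given $x_1,\dots,x_{t-1}$, put $V_t=\{\sum_{s<t}\alpha_sx_s:\alpha\in A_t\}$, and let $n_t$ be the projection of $e_0$ onto $V_t^\perp$. Call round $t$ *good* if $\|n_t\|^2\ge1/2$. Set $v_t=n_t/\|n_t\|^2$ in a good round and $v_t=0$ otherwise. Define

$$x_t=\frac{U_t}Bv_t+c_te_t,\qquad y_t=\langle f^*,x_t\rangle+\xi_t,$$

where $c_t>0$ is chosen so that $\|x_t\|=1$. By induction $v_t\in\operatorname{span}(e_0,\dots,e_{t-1})$. Since $\|v_t\|\le\sqrt2$, we have $c_t\ge0.9$.

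This is an $\mathcal N$-stream, because $x_t$ depends only on $U_t$ and the past. In a good round, $x_t\perp V_t$ and $\langle f^*,x_t\rangle=U_t$. If all rounds are good, the real run therefore coincides with the blind run.

*Two concentration bounds.* The variables $\bar U_t^2/M^2$ are independent and lie in $[0,1]$. Hence $\mathbb E\exp(\sum\bar U_t^2/M^2)\le e^{e-1}$, and

$$\sum_t\bar U_t^2\le2\ell M^2 \tag{7}$$

fails with probability at most $e^{-\ell}$.

Now condition on all the $W_t$, which fixes the spaces $A_t$, and choose an orthonormal basis of each. The $U_s$ remain independent, with means $\bar U_s$, and $v_s$ depends only on $U_1,\dots,U_{s-1}$. For a basis vector $\alpha$, the terms $\alpha_s(U_s-\bar U_s)v_s$ are thus martingale differences of norm at most $2\sqrt2M|\alpha_s|$. By Proposition 2,

$$\Big\|\sum_{s<t}\alpha_s(U_s-\bar U_s)v_s\Big\|\le4M\sqrt\ell \tag{8}$$

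fails with probability at most $2e^{-\ell}$. There are at most $mT$ basis vectors. So (7) and all instances of (8) hold except with probability $3mTe^{-\ell}=1/(4T)$.

*All rounds are good on this event.* By Cauchy–Schwarz, every unit vector $\alpha\in A_t$ satisfies

$$\Big\|\sum_{s<t}\alpha_sU_sv_s\Big\|\le4M\sqrt{m\ell}+2M\sqrt\ell\le B/3.$$

For $g=\sum_{s<t}\alpha_sx_s$, it follows that $|\langle g,e_0\rangle|\le1/3$ and $\|g\|\ge0.9-1/3>1/2$. The projection of $e_0$ onto $V_t$ thus has norm at most $2/3$, so $\|n_t\|^2\ge5/9$.

On this event the error in round $t$ is $|z_t-U_t|$. Truncating it at $M$ and using the independence of $z_t$ and $U_t$ proves the lemma. $\square$

**Theorem 2.** *For every noise class, every $B>0$, and all $m,T\ge1$,*

$$\frac14\,\Omega\Big(\frac B{18\sqrt{m\log(12mT^2)}},\,T\Big)\le\mathcal E_m(B,T)\le3\,\Omega(4B,T).$$

*The upper bound is attained by recursion (1) with one continuously differentiable loss, which depends on $\mathcal N$, $B$ and $T$.*

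**Proof.** Take $\psi$ from Lemma 1 with $M=4B$, and run (1) with $L'=\psi$ and $\gamma=1$. Inequalities (2) and (5) give $16B^2(\mathrm{MAE}/\Omega(4B,T)-2)\le B^2$, which proves the upper bound.

For the lower bound, take $M$ from Lemma 2 and any coupling $(U,\xi)$ that is feasible in (4). Mix it in equal parts with a coupling whose first coordinate is zero. The mixture is still feasible. Use it in every round of Lemma 2, with $S_t$ the identity. Since

$$\min\{|z|,M\}+\min\{|U-z|,M\}\ge|U|,$$

we obtain $\mathcal E_m\ge\Omega(M,T)/2-M/(4T)\ge\Omega(M,T)/4$. $\square$

### 4.4. Optimality of the Power Pinball Loss

We return to the classes (3). Scale invariance gives $\Omega(M,T)=M\,\Omega(1,T)$.

The function in Lemma 1 may depend on $T$, oscillate, and behave differently at every scale. We show that if it gives a rate polynomially faster than $T^{-p^*/2}$, then rescaling and averaging it produces an admissible power larger than $p^*$.

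**Lemma 3.** *Suppose that, for some $\beta>0$, every $P\in\mathcal P$ has a finite absolute moment of order $\beta$. Then, for the class $\mathcal N_\rho$,*

$$\Omega(1,T)\ge T^{-p^*(\rho)/2-o(1)}.$$

**Proof.** Write $p^*=p^*(\rho)$. If $p^*=1$, use $\Omega(1,T)\ge T^{-1/2}$. Otherwise, suppose for a contradiction that $\Omega(1,T)\le T^{-q/2}$ for infinitely many $T$, where $p^*<q<1$.

Put $K=\sqrt T$. All limits below are along such $K$, and constants do not depend on $K$. Lemma 1 with $M=K$ gives a continuous $\psi$ such that, for every $\xi\sim N\in\mathcal N_\rho$,

$$\mathbb E\psi(\xi)^2\le2,\qquad u\,\mathbb E\psi(u+\xi)\ge\tfrac12K^{q-1}|u|-1\quad(|u|\le K/2). \tag{9}$$

**Step 1: choice of exponents.** The vectors $(P(\zeta>0),P(\zeta<0))$, $P\in\mathcal P$, do not all lie on one line through the origin. Otherwise $\pi_++\pi_-\le1$, and Property 1 would give $p^*=1$. Choose $P_1,P_2$ whose vectors are linearly independent, and set

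$$\mu_i^\pm(z)=\mathbb E_{P_i}\big[|\zeta|^z;\ \pm\zeta>0\big],\qquad D=\mu_1^+\mu_2^--\mu_1^-\mu_2^+.$$

The function $D$ is continuous on $0\le\operatorname{Re}z\le\beta$ and analytic inside this strip, and $D(0)\ne0$. Its interior zeros are therefore countable. Fix $0<a<\min\{\beta,1\}$ such that

$$D\text{ has no zero on }[0,a]\text{ or on the line }\operatorname{Re}z=a. \tag{10}$$

Also fix $b$ with $1-q<b<1-p^*$, and $\eta>0$ with $b(1-3\eta)>1-q$. Then $0<b<1$ and $3\eta<q$.

**Step 2: smoothing over scales.** Put $\psi_0=\psi$ and $\psi_{j+1}(y)=\int_0^1\psi_j(e^sy)\,ds$. We claim that

$$|\psi_j(y)|\le C\qquad(j\ge1,\ y\ne0). \tag{11}$$

Let $y>0$. One of $P_1,P_2$ gives mass $c>0$ to an interval $[z_0,ez_0]$ with $z_0>0$. Apply the first bound in (9) to this law, at noise rate $\rho$ and scale $e^sy/z_0$. Integrating over $s\in[-1,1]$ gives

$$\rho c\int_0^1\psi(e^sy)^2\,ds\le4.$$

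This bounds $\psi_1(y)$. The negative half-line is treated in the same way, and further averaging preserves the bound. This proves (11).

Next apply the second bound in (9) to $(\lambda u,\lambda\xi)$ with $1\le\lambda\le e^j$, divide by $\lambda$, and average. For $1\le j\le\eta\log K$, we obtain

$$u\,\mathbb E\psi_j(u+\xi)\ge\tfrac12K^{q-1}|u|-1\qquad(|u|\le K^{1-\eta}/2). \tag{12}$$

**Step 3: selection of a scale.** Define $w(r)=e^{\chi(\log r)}$ for $r>0$, where $\chi(0)=0$ and $\chi'$ is the continuous function that

- equals $-b$ up to $(1-3\eta)\log K$;
- equals $a$ from $(1-2\eta)\log K$ onwards;
- is linear between these two points.

Then $w\ge K^{-b}$ everywhere, $w\ge1$ on $(0,1]$, and $rw(r)\ge1$ for $r\ge1$. Set

$$Q_j=\sup_{y\ne0}\frac{|\psi_j(y)|}{w(|y|)}.$$

By (11), $Q_j\le CK$. Inequality (12), with $\xi=0$ and $u=K^{1-3\eta}$, gives for large $K$

$$Q_j\ge\tfrac14K^{q-1+b(1-3\eta)}\longrightarrow\infty,$$

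uniformly in $1\le j\le\eta\log K$. Hence two consecutive indices in this range satisfy $Q_{j+1}\ge e^{-2/\eta}Q_j$, since otherwise the last term would be $O(1/K)$.

Write $Q=Q_{j+1}$. Choose $r>0$ such that $|\psi_{j+1}(\pm r)|\ge Qw(r)/2$ for one of the two signs. By (11), $r\ge1$ for large $K$. Define

$$F_K(y)=\frac{\psi_{j+1}(ry)}{Qw(r)}.$$

Then $\max|F_K(\pm1)|\ge1/2$, and

$$|F_K(y)|\le\frac{w(r|y|)}{w(r)}\le\max\{|y|^{-b},|y|^a\}. \tag{13}$$

We have $y\psi_{j+1}'(y)=\psi_j(ey)-\psi_j(y)$. By the choice of $j$, it follows that $|yF_K'(y)|$ is at most a constant times the right side of (13).

By the Arzelà–Ascoli theorem, along a subsequence $F_K\to F$ locally uniformly on $\mathbb R\setminus\{0\}$, and $\chi'(\log r)\to\theta\in[-b,a]$. The Lipschitz constant of $\chi'$ tends to zero, so

$$F\not\equiv0,\qquad|F(y)|\le|y|^\theta.$$

Finally, (12) and scale invariance give

$$u\,\mathbb EF_K(u+\xi)\ge-\frac1{Qrw(r)}\qquad\Big(|u|\le\frac{K^{1-\eta}}{2r}\Big). \tag{14}$$

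**Step 4: the selected scale cannot be too large.** Suppose that $r>K^{1-3\eta/2}$ along a subsequence. Then $\theta=a$, and $h=K^{1-2\eta}/r\to0$. The first bound in (13) gives

$$|F_K(y)|\le|y|^a\quad(|y|\ge h),\qquad|F_K(y)|\le h^a(h/|y|)^b\quad(0<|y|<h).$$

Consider the averages $G_K^\pm(\xi)=h^{-1}\int_h^{2h}F_K(\xi\pm u)\,du$. They satisfy

$$|G_K^\pm(\xi)|\le(|\xi|+2h)^a+\frac{2h^a}{1-b}.$$

They converge to $F(\xi)$ for $\xi\ne0$, and to zero for $\xi=0$. Since $hr\,w(r)\ge hr\,w(hr)\ge1$, inequality (14) gives $\pm\mathbb EG_K^\pm(\xi)\ge-1/Q$. Dominated convergence yields $\mathbb E[F(\xi);\xi\ne0]=0$ for every $N\in\mathcal N_\rho$. In particular,

$$\mathbb E_{P_i}[F(e^s\zeta);\ \zeta\ne0]=0\qquad(s\in\mathbb R,\ i=1,2).$$

Put $\phi_\pm(s)=e^{-as}F(\pm e^s)$. These functions are bounded and continuous. Let $\nu_i^\pm$ be the image under $\zeta\mapsto\log|\zeta|$ of the finite measure $|\zeta|^a\mathbf 1_{\{\pm\zeta>0\}}P_i(d\zeta)$. The last display becomes

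$$\int\phi_+(s+s')\,\nu_i^+(ds')+\int\phi_-(s+s')\,\nu_i^-(ds')=0,\qquad i=1,2.$$

Convolutions commute, so either unknown can be eliminated. This gives

$$\int\phi_\pm(s+s')\,\Delta(ds')=0,\qquad\Delta=\nu_1^+*\nu_2^--\nu_1^-*\nu_2^+.$$

The Fourier transform of $\Delta$ is $\omega\mapsto D(a+\mathrm i\omega)$, which has no zero by (10). Proposition 3 gives $F\equiv0$, a contradiction.

**Step 5: extraction of a power.** We may now assume that $r\le K^{1-3\eta/2}$. The range of $u$ in (14) then exhausts $\mathbb R$, and the right side tends to zero. Divide (14) by $|u|$ and integrate over a compact interval $I$ not containing zero. By (13), dominated convergence applies, because $b<1$ and $a<\beta$. For every $N\in\mathcal N_\rho$, we obtain

$$\mathbb E\int_IF(u+\xi)\,du\quad\begin{cases}\ge0,&I\subset(0,\infty),\\ \le0,&I\subset(-\infty,0).\end{cases} \tag{15}$$

Taking $\xi=0$ shows that $yF(y)\ge0$. The functions $\varphi_\pm(s)=\pm e^{-\theta s}F(\pm e^s)$ therefore take values in $[0,1]$, and they are not both identically zero. For large $n$, put

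$$Z_n=\int_{-n}^n(\varphi_++\varphi_-)>0,\qquad H_n(y)=\frac1{Z_n}\int_{-n}^ne^{-\theta s}F(e^sy)\,ds.$$

By scale invariance, $H_n$ satisfies (15). Moreover,

$$H_n(\pm e^s)=\pm\frac{e^{\theta s}}{Z_n}\int_{s-n}^{s+n}\varphi_\pm.$$

The last integral differs from $\int_{-n}^n\varphi_\pm$ by at most $|s|$. For fixed $s$, the difference is $o(Z_n)$. Indeed, either $Z_n\to\infty$, or both functions are integrable and the difference tends to zero. Along a subsequence, therefore, $H_n$ converges pointwise to

$$H(y)=\begin{cases}\tau y^\theta,&y>0,\\-(1-\tau)|y|^\theta,&y<0,\end{cases}$$

for some $\tau\in[0,1]$. We also have $|H_n(y)|\le C|y|^\theta(1+|\log|y||)$ and $-1<\theta<\beta$. By dominated convergence, $H$ satisfies (15).

**Step 6: contradiction.** There are three cases.

- Suppose that $\theta>0$. Then $H$ extends continuously to zero. Divide (15) by the length of $I$, and shrink $I$ to zero from each side. This gives $\mathbb EH(\xi)=0$. Hence $\tau\mu_i^+(\theta)=(1-\tau)\mu_i^-(\theta)$ for $i=1,2$, so $D(\theta)=0$. This contradicts (10).
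- Suppose that $\theta\le0$ and $\tau\in\{0,1\}$. If $\tau=1$, the second line of (15) forces $\xi\le0$ almost surely for every $N$. If $\tau=0$, the first line forces $\xi\ge0$. Either conclusion contradicts $D(0)\ne0$.
- Suppose that $\theta\le0$ and $0<\tau<1$. Put $p=1+\theta\in[1-b,1]$. Then $pH=L_{p,\tau}'$, and (15) says that $(p,\tau)$ is admissible. This contradicts $1-b>p^*$. $\square$

**Theorem 3.** *Let $\mathcal P$ be scale-invariant, and suppose that all its laws have a finite absolute moment of a common order $\beta>0$. Let $0<\rho<1$ and $1\le m\le T^{o(1)}$. For the class $\mathcal N_\rho$,*

$$B\,T^{-p^*(\rho)/2-o(1)}\le\mathcal E_m(B,T)\le B\,T^{-p^*(\rho+)/2+o(1)}.$$

*In particular, for all but countably many $\rho$,*

$$\mathcal E_m(B,T)=B\,T^{-p^*(\rho)/2+o(1)}.$$

*The upper bound needs no moment assumption, and Algorithm 1 comes arbitrarily close to its exponent.*

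**Proof.** The lower bound follows from Theorem 2, Lemma 3, and $\Omega(M,T)=M\Omega(1,T)$.

If $p^*(\rho+)=0$, the upper bound follows from $|u_t|\le2B$. Otherwise, for every $q<p^*(\rho+)$, some pair $(p,\tau)$ with $p>q$ is admissible at a rate larger than $\rho$. Theorem 1 applies to this pair. $\square$

## 5. Application to Unimodal Noise

In this section $\mathcal P$ consists of all unimodal laws with mode zero. It contains all real multiples of centred Gaussian, centred Cauchy, exponential and $\chi^2(1)$ variables. It therefore permits combinations of the skewness and input-dependent scaling tested in [1].

### 5.1. The Optimal Exponent

For $0<p\le1$, define

$$k(p)=\sup_{\lambda>1}\frac1{1+\lambda}\int_1^\lambda z^{p-1}dz=\sup_{\lambda>1}\frac{\lambda^p-1}{p(1+\lambda)}.$$

For $p$ bounded away from $1$, the supremum is attained in a fixed compact set. Hence $k$ is continuous and strictly increasing on $(0,1)$. By monotone convergence, $k(p)\uparrow k(1)=1$ as $p\uparrow1$. At the other end,

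$$k(0+)=\max_{\lambda>1}\frac{\log\lambda}{1+\lambda}=w_0,\qquad\text{where }w_0e^{w_0}=e^{-1}.$$

Set $\rho_c=1/(1+w_0)=0.782\ldots$.

**Theorem 4.** *For unimodal noise with mode zero,*

$$p^*(\rho)=\begin{cases}1,&\rho\le1/2,\\ k^{-1}\big((1-\rho)/\rho\big),&1/2<\rho<\rho_c,\\ 0,&\rho\ge\rho_c.\end{cases}$$

*For every $0<\rho<1$ and $1\le m\le T^{o(1)}$, we have $\mathcal E_m(B,T)=B\,T^{-p^*(\rho)/2+o(1)}$. For $\rho>\rho_c$, there is $c_\rho>0$ such that, for all $m$ and $T$,*

$$\mathcal E_m(B,T)\ge\frac{c_\rho B}{\sqrt{m\log(12mT^2)}}.$$

**Proof.** The family is closed under reflection. If $(p,\tau)$ is admissible, then so is $(p,1-\tau)$, and by averaging so is $(p,1/2)$. By Khinchin's theorem [25], the unimodal laws with mode zero are the mixtures of uniform laws on intervals with an endpoint at zero, including the degenerate interval. It thus suffices to test $|r|^p$ against these uniform laws.

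By scaling and reflection, we need only examine the derivative at $u=1$. It can be negative only if the noise is uniform on $[-1-\lambda,0]$ with $\lambda>1$. The condition in that case is

$$(1-\rho)p+\rho\,\frac{1-\lambda^p}{1+\lambda}\ge0.$$

Admissibility is therefore equivalent to $k(p)\le(1-\rho)/\rho$. This proves the formula for $p^*$, which is continuous in $\rho$. The rate follows from Theorem 3, whose lower bound we apply to the subfamily of uniform laws.

For the last claim, let $\rho>\rho_c$. Choose $\lambda>1$ with $\rho\log\lambda>(1-\rho)(1+\lambda)$, and then $s>0$ such that

$$\rho\int_1^\lambda z^{-s-1}dz=(1-\rho)(1+\lambda). \tag{16}$$

We construct a coupling, initially without normalizing its mass. Give $U$ the density $|u|^{s-1}$ on $[-1,1]$. Given $U=u$, let $Y=u$ with probability $1-\rho$. Otherwise let $Y$ be uniform between $-\lambda u$ and $u$. The signed measure $\mathbb E[U;\,Y\in dy]$ has an odd density, which for $y>0$ equals

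$$(1-\rho)y^s\mathbf 1_{\{y<1\}}-\frac\rho{1+\lambda}\int_{[y/\lambda,\,y]\cap[0,1]}u^{s-1}du.$$

By (16), this vanishes on $(0,1)$. It also vanishes beyond $\lambda$. On $(1,\lambda)$ it equals $-g(y)$ for a bounded $g\ge0$.

Cancel this remainder by adding noiseless pairs $Y=U$, with density $g(|u|)/|u|$ on $1<|u|<\lambda$. After normalization, we have a $\lambda$-coupling with $\mathbb E[U\mid Y]=0$ and $\mathbb E|U|>0$. Thus $\Omega(1,T)$ is bounded away from zero, and Theorem 2 completes the proof. $\square$

Table 1 evaluates the formula. Decimal exponents are rounded.

**Table 1.** Minimax MAE of first-order learners under unimodal noise, up to factors $B\,T^{o(1)}$.

| Noise rate $\rho$ | Critical power $p^*$ | MAE |
|---|---|---|
| at most $1/2$ | $1$ | $T^{-1/2}$ |
| $0.6$ | $0.854$ | $T^{-0.427}$ |
| $1/\sqrt2$ | $1/2$ | $T^{-1/4}$ |
| at least $\rho_c$ | $0$ | no polynomial rate |

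### 5.2. Comparison with Piecewise Linear Losses

The four losses compared in [1] are the $\varepsilon$-insensitive loss, its pinball version, the canal loss and TIPL. All are piecewise linear with at most four kinks.

**Theorem 5.** *Consider unimodal noise with mode zero and $1/2<\rho<1$. Run OGD from zero with piecewise linear losses $L_t$, each having at most $n$ kinks. Allow any step sizes and shrinkage factors, with or without projection. Suppose that these choices are fixed in advance, although they may depend on $t$ and $T$. Then, on some $\mathcal N_\rho$-stream,*

$$\mathrm{MAE}\ge\frac B{18\sqrt{\log(12T^2)}}\Big[\Big(\rho-\frac12\Big)^{n+1}-\frac1{4T}\Big].$$

**Proof.** While all evaluations return zero, the learner uses $y_t$ only through $S_t(y_t)=L_t'(y_t)$. Take $M$ from Lemma 2 with $m=1$, and put $\theta=2\rho-1$. The sets $\{\theta v\le|y|\le v\}$, for $v=(\theta/2)^iM$ and $i=0,\dots,n$, are disjoint. In round $t$, choose $v$ so that its set contains no kink of $L_t$.

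Let $U=\pm\theta v$ with equal probabilities. Given $U=\theta v$, let $Y=U$ with probability $1-\rho$, and otherwise let $Y$ be uniform on $[-v,\theta v]$. Use the reflected law given $U=-\theta v$.

Both conditional laws have density $1/(2v)$ on $(-\theta v,\theta v)$. Both give mass $1-\rho$ to each of $[\theta v,v]$ and $[-v,-\theta v]$, and $S_t$ is constant on each of these intervals. Hence $S_t(Y)$ is independent of $U$, and $\mathbb E[U\mid S_t(Y)]=0$. For every $z$,

$$\mathbb E\min\{|U-z|,M\}\ge\theta v/2\ge(\theta/2)^{n+1}M.$$

Lemma 2 gives the claim. $\square$

Truncating the pinball loss thus does not raise its worst-case threshold of $1/2$, because the noise can move to a scale at which the loss has no kink. A power below one discounts large residuals relative to small ones at every scale. This raises the threshold to $\rho_c$.

## 6. Conclusions

For first-order online kernel regression on worst-case streams, the design of a loss reduces to the one-dimensional problem (4). Consider exact labels mixed with scale-invariant noise that has a finite moment of some positive order. Apart from countably many noise rates, the optimal exponent is half the critical power. Within Definition 1 and with $T^{o(1)}$ evaluations per round, no other loss, tuning rule or ensemble improves on the exponent approached by the power pinball losses.

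The results have three main limitations. The lower bounds concern deterministic first-order learners and use high-dimensional inputs that depend on the past, so they do not rule out better rates for independent inputs, a particular kernel, or methods that use the Gram matrix. Theorem 3 leaves a gap at rates where $p^*$ differs from its right limit. Finally, choosing $p$ and $\tau$ requires knowledge of the noise family and a bound on the noise rate. Whether the optimal exponent can be reached without this knowledge remains open.
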